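# Refining Hypergraph Optimization Problems: Which Objective Functions Are Unavoidable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model of a discrete optimization problem fixes a unit of measurement, and it also fixes what counts as one element. We ask which objective functions appear, to arbitrary accuracy on uniform hypergraphs, when elements are split into parts. Weights are positive, and objectives are local, normalized, monotone and invariant under a change of unit. Separability, smoothness and convexity are not assumed.

If equal weights give equal values to solutions of equal size, and the parts may carry fixed charges, then one of four objectives appears: the sum, the weight of the first element, the maximum or the minimum. None of the four can be omitted. If the objective is anonymous and has bounded interaction, then splitting in fixed proportions yields in the limit a function of two power means. One power mean is not always enough. This extends the symmetric case of Krivine's theorem on norms to objectives such as the median.

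## 1 Introduction

A hypergraph optimization problem has the form

$$\max\{f_S(w) : S\in\mathcal H\}, \tag{1}$$

where $\mathcal H$ is a finite collection of nonempty finite sets and $w$ assigns a weight to each element. We take the elements from $\mathbf N$ and the weights from $\mathbf R_+=(0,\infty)$. An **objective function** $P$ is a family of positive functions $f_S$, one for each nonempty finite $S\subset\mathbf N$. We write $[m]=\{1,\dots,m\}$, and $\mathbf 1$ for a vector of ones.

Pekeč [10] asked why $P$ is nearly always taken to be linear. Three of his requirements are as follows.

**Locality (L).** The function $f_S$ depends only on the weights $w_i$ with $i\in S$.

**Normality (N).** $f_{\{i\}}(w)=w_i$.

**Invariance under Linear Scaling (ILS).** For every $\mathcal H$ and every $\lambda>0$, problem (1) has the same optimal solutions for $w$ and for $\lambda w$.

Working with real weights, he added surjectivity and a smooth form of additive separability, and deduced that $f_S(w)=\sum_{i\in S}C_{S,i}w_i$. He also observed that the conclusion fails without separability. Indeed, any choice of 1-homogeneous functions on the sets of size at least two then gives an admissible objective.

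Something of the conclusion survives once a second modeling decision is taken into account. A road can be represented by one edge or by many segments, and a job by one item or by many tasks. A linear objective stays linear under such a change, but other objectives can change a great deal. For example, split every weight in proportions that form a long geometric progression with ratio close to 1. The median of the parts is then nearly a constant times the geometric mean of the original weights, and maximizing the geometric mean is a linear problem in $\log w_i$. How far from linear can an objective function stay, if it has to do so at every level of detail?

A **refinement** of $[m]$ consists of disjoint blocks $B_1,\dots,B_m\subset\mathbf N$ of equal finite size, together with numbers $a_e>0$ and $b_e\ge0$ for their elements. A part $e\in B_i$ receives the weight $w'_e=a_ew_i+b_e$, that is, a proportional share plus a fixed charge. For $S\subseteq[m]$ put

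$$B(S)=\bigcup_{i\in S}B_i,\qquad f'_S(w)=f_{B(S)}(w').$$

We say that $P$ **contains** the objective $\{g_S\}$ if, for all $1\le k\le m$ and $\varepsilon>0$, there are a refinement of $[m]$ and constants $A>0$ and $C$ such that

$$|Af'_S(w)+C-g_S(w)|\le\varepsilon\quad\text{for all $k$-sets $S\subseteq[m]$ and all }w\in(0,1]^m. \tag{2}$$

One refinement then serves every $k$-uniform hypergraph on $[m]$ and all these weights: each optimal solution of the refined problem is within $2\varepsilon$ of optimal for $g$. Tours, assignments and spanning trees all form uniform hypergraphs.

In place of separability we use two mild properties.

**Monotonicity (M).** Each $f_S$ is nondecreasing in each weight.

**Equal Treatment (E).** The value $f_S(\mathbf 1)$ depends only on $|S|$.

**Theorem 1** *Let $P$ satisfy* **(L)**, **(N)**, **(ILS)**, **(M)** *and* **(E)**. *Then $P$ contains at least one of the objectives*

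$$\sum_{i\in S}w_i,\qquad w_{\min S},\qquad \max_{i\in S}w_i,\qquad \min_{i\in S}w_i. \tag{3}$$

*Each of these four satisfies the hypotheses, and none contains another.*

The first two objectives are linear in Pekeč's sense. The other two are the bottleneck objectives.

Without fixed charges the answer is different. Here we need two further properties.

**Anonymity (A).** The value $f_S(w)$ depends only on the multiset of the weights in $S$. We then write $f(w)$ for a vector $w$ of any length.

**Bounded Interaction (B).** There is $K\ge1$ such that, for all disjoint $S$ and $T$,

$$K^{-1}\min(f_S,f_T)\le f_{S\cup T}\le K\max(f_S,f_T).$$

The sum has property **(B)** with $K=2$. The mean, the lower median and both bottleneck objectives have it with $K=1$.

Given positive fractions $u=(u_1,\dots,u_r)$ with sum 1, let $w\otimes u$ be the vector of all products $w_iu_j$. For $w\in\mathbf R_+^k$ put

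$$f^u(w)=f(w\otimes u)/f(\mathbf 1\otimes u),$$

where $\mathbf 1$ also has length $k$. The denominator has no effect on uniform hypergraphs. A **proportional limit** of $P$ is a pointwise limit, on vectors of all lengths, of a sequence of functions $f^u$. Under our hypotheses the convergence is uniform on compact subsets of each $\mathbf R_+^k$.

Let $M_p(w)=(\frac1k\sum w_i^p)^{1/p}$ be the power mean. As usual, $M_{-\infty}$, $M_0$ and $M_\infty$ are the minimum, the geometric mean and the maximum.

**Theorem 2** *Let $P$ satisfy* **(L)**, **(N)**, **(ILS)**, **(M)**, **(A)** *and* **(B)**. *Then there are exponents $-\infty\le q\le0\le p\le\infty$ and a proportional limit $g$ of $P$ such that, for every $k$,*

$$g(w)=F_k\big(M_p(w),M_q(w)\big)\qquad(w\in\mathbf R_+^k), \tag{4}$$

*with $F_k$ nondecreasing in both arguments. Moreover:*

*(a) If $f_S\le Kf_T$ whenever $S\subseteq T$, one can take $g=M_p$ with $0<p\le\infty$.*

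*(b) If* **(B)** *holds with $K=1$, one can take $g$ to be the geometric mean, a function of the maximum and the minimum, or*

$$\Big(\sum w_i^p\Big/\sum w_i^q\Big)^{1/(p-q)}\quad\text{with finite }q\le0\le p,\ p\ne q. \tag{5}$$

For finite $p$, maximizing $M_p$ on a uniform hypergraph is a linear 0-1 program in transformed weights. So (4) is built from at most two linear or bottleneck objectives, and (5) is a ratio objective of the kind studied by Megiddo [8].

**Remark.** The model for both theorems is Krivine's theorem [6]. It says that for every basic sequence in a Banach space there is a $p$ such that, for every $k$, some $k$ disjoint blocks are almost isometrically equivalent to the unit basis of $\ell_p^k$. Part (a) is essentially its symmetric case, and we claim no novelty for that part. Krivine needs no symmetry, but he needs a norm. Our objectives need not be convex, and adding an element of tiny weight may lower their value. This is where the second exponent comes from.

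A second line of work assumes the identity $f(w\otimes u)=f(w)f(u)$ [7, 9]. The closest result is due to Mu, Pomatto, Strack and Tamuz [9]. In our coordinates, they show that monotone multiplicative statistics are geometric averages of power means. They also show that a weak form of betweenness, which corresponds to **(B)** with $K=1$, leaves at most one exponent of each sign. Theorem 2 assumes no multiplicativity and allows any $K$. Section 4 gives an objective covered by Theorem 2 that has no multiplicative proportional limit.

## 2 Proof of Theorem 1

Let $\mathcal A_N$ be the set of nondecreasing functions $\varphi:\mathbf R^N\to\mathbf R$ with $\varphi(0)=0$ and $\varphi(x+t\mathbf 1)=\varphi(x)+t$. Such a function lies between the minimum and the maximum of its arguments and is 1-Lipschitz for the maximum norm. Hence $\mathcal A_N$ is compact and metrizable under locally uniform convergence.

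List the elements of $S$ in increasing order and put

$$\varphi_S(x)=\log f_S(\exp x)-\log f_S(\mathbf 1).$$

**Proposition 3** *Let $P$ satisfy* **(L)**, **(N)**, **(ILS)** *and* **(M)**. *Then every $f_S$ is 1-homogeneous and $\varphi_S\in\mathcal A_{|S|}$. For every $N$ there is $\varphi_N\in\mathcal A_N$ such that each neighborhood of $\varphi_N$ contains $\varphi_S$ for all $N$-subsets $S$ of some infinite set.*

**Proof:** Following [10], take $j\notin S$ and set $w_j=f_S(w)$. Both members of $\mathcal H=\{S,\{j\}\}$ are optimal for $w$, and hence for $\lambda w$. So $f_S(\lambda w)=\lambda w_j=\lambda f_S(w)$, and $\varphi_S\in\mathcal A_{|S|}$.

The last claim is the Ramsey argument of Brunel and Sucheston [3]. If it failed, finitely many neighborhoods without the stated property would cover $\mathcal A_N$. Color each $N$-set $S$ by one of them that contains $\varphi_S$. An infinite monochromatic set gives a contradiction. ∎

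For the rest of this section, assume the hypotheses of Theorem 1 and fix the functions $\varphi_N$. A **pattern** is a partition of $[mr]$ into blocks $B_1,\dots,B_m$ of size $r$, together with numbers $\alpha_e\in[0,1]$ and $\beta_e\in\mathbf R$. Let $i(e)$ be the index of the block containing $e$. For a $k$-set $S\subseteq[m]$ and $x\in\mathbf R^m$ define

$$V_S(x)=\varphi_{kr}\big((\beta_e+\alpha_ex_{i(e)})_{e\in B(S)}\big),$$

with the arguments in increasing order of $e$.

**Lemma 4** *Let $g$ be one of the objectives (3). Suppose that for each $k$ there is $\kappa>0$ with the following property. For all $m\ge k$ and $\varepsilon\in(0,1)$ there are $t\in(0,\varepsilon)$, a pattern and a constant $c$ such that*

$$|V_S(tw)-c-t\kappa g_S(w)|\le\varepsilon t\quad\text{for all $k$-sets $S$ and all }w\in[0,1]^m. \tag{6}$$

*Then $P$ contains $g$.*

**Proof:** Give the part $e$ the weight $w'_e=\exp(\beta_e)\,(1+(t\alpha_e+t^2)w_{i(e)})$. Its logarithm is within $3t^2$ of $\beta_e+t\alpha_ew_{i(e)}$, and these logarithms stay in a compact set. By Proposition 3 we can copy the pattern, preserving order, into a set whose $kr$-subsets $T$ all satisfy $|\varphi_T-\varphi_{kr}|\le\varepsilon t$ on the relevant arguments. By **(E)**,

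$$f'_S(w)=D\exp(t\kappa g_S(w)+\theta),\qquad|\theta|\le5\varepsilon t,$$

where $D>0$ depends on neither $S$ nor $w$. Thus $(f'_S/D-1)/(t\kappa)=g_S+O(\varepsilon)$, and the implied constant depends only on $k$ and $\kappa$. ∎

We now test $\varphi_N$ on random inputs. If its value concentrates, we will obtain the sum or a bottleneck. If it does not, some coordinate is influential and we will obtain $w_{\min S}$.

Let $\mathcal Q$ be the set of continuous nondecreasing functions on $[0,1]$, with the supremum norm. These are the quantile functions of the distributions whose support is a compact interval. For independent uniform $U_1,U_2,\dots\in[0,1]$ put

$$Z_N(Q)=\varphi_N(Q(U_1),\dots,Q(U_N)).$$

This is 1-Lipschitz in $Q$, and $\mathcal Q$ is separable. So there is an infinite set $\mathcal N$ of factorials along which $\mathbf EZ_N(Q)$ converges for every $Q\in\mathcal Q$. The limit $\Phi(Q)$ is monotone and 1-Lipschitz, and it commutes with adding constants. The two cases are distinguished by whether

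$$\mathbf E|Z_N(Q)-\Phi(Q)|\to0\ \text{ along $\mathcal N$, for every }Q\in\mathcal Q. \tag{7}$$

**Lemma 5** *Assume (7). Let $\alpha:[0,1]\to[0,1]$ and $\beta:[0,1]\to\mathbf R$ be continuous, and let $t>0$. Let $U\in[0,1]$ and $\iota\in[k]$ be independent and uniform. Suppose that for every $w\in[0,1]^k$ the quantile function $Q_w$ of $\beta(U)+t\alpha(U)w_\iota$ belongs to $\mathcal Q$. Then for all $m\ge k$ and $\eta>0$ some pattern satisfies*

$$|V_S(tw)-\Phi(Q_{w_S})|\le\eta\quad\text{for all $k$-sets $S$ and all }w\in[0,1]^m,$$

*where $w_S$ is the restriction of $w$ to $S$.*

**Proof:** Let $N=kr\in\mathcal N$. Label $[mr]$ by the pairs $(i,j)\in[m]\times[r]$ through a uniformly random bijection. Put the element $e$ labeled $(i,j)$ into $B_i$, and set $\alpha_e=\alpha(j/r)$ and $\beta_e=\beta(j/r)$.

Fix $S$ and $w$, and let $Q=Q_{w_S}$. The argument list of $V_S(tw)$ is a uniformly random ordering of a fixed multiset. The empirical distribution of this multiset is carried by the range of $Q$, and it converges weakly to the law of $Q(U)$ as $N\to\infty$. Its quantile function therefore converges to $Q$ on $(0,1)$. The convergence is uniform, because these functions are monotone, take values in the range of $Q$, and have a continuous limit. Almost surely the same holds for the sample $Q(U_1),\dots,Q(U_N)$.

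The sample is also a uniformly random ordering of its sorted values. Applying one random permutation to both sorted lists couples them at maximum distance $o(1)$. By (7), $V_S(tw)\to\Phi(Q)$ in probability. Both sides are $t$-Lipschitz in $w$, so a union bound over all $S$ and a finite net of vectors $w$ completes the proof. ∎

**Lemma 6** *If (7) holds, then $P$ contains the sum, the maximum or the minimum.*

**Proof:** By Lemmas 4 and 5, it suffices to find $\alpha$ and $\beta$ for which $Q_w\in\mathcal Q$ when $t$ is small and

$$\Phi(Q_w)=c+t\kappa g(w)+o(t)\qquad(t\to0),$$

uniformly in $w\in[0,1]^k$. Here $\kappa>0$ and $g$ is one of the three objectives, the same one for all $k$.

Suppose first that $\Phi$ differs on two functions $Q_0,Q_1\in\mathcal Q$ that agree at 0 and at 1. Comparing both with their pointwise maximum, we may assume $Q_0\le Q_1$ and $\Phi(Q_0)<\Phi(Q_1)$. Replace them by Bernstein polynomials of high degree, and then mix each, with a small coefficient, with the affine function having the same endpoint values. This preserves our assumptions and makes $Q_0$ and $Q_1$ polynomials with positive derivatives on $[0,1]$.

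Let $v=Q_1-Q_0$. The Lipschitz function $h(s)=\Phi(Q_0+sv)$ has $h(1)>h(0)$, so $h'(s_0)>0$ for some $s_0\in(0,1)$. Take $\beta=Q_0+s_0v$ and $\alpha=v/\max v$.

For small $\tau$, the map $\beta+\tau\alpha$ sends $[0,1]$ onto an interval that does not depend on $\tau$. Its inverse $R(\tau,y)$ is smooth in both variables, and $\partial R/\partial y$ is bounded away from 0. Let $\bar w$ be the mean of $w$. By Taylor's formula, the distribution function of $\beta(U)+t\alpha(U)w_\iota$ is

$$\frac1k\sum_iR(tw_i,y)=R(t\bar w,y)+O(t^2).$$

Inverting gives $Q_w=\beta+t\bar w\alpha+O(t^2)$ uniformly. Hence $\Phi(Q_w)=\Phi(\beta)+t\bar w\,h'(s_0)/\max v+o(t)$, which yields the sum.

Otherwise $\Phi(Q)$ depends only on $Q(0)$ and $Q(1)$. Then $\Phi(Q)=Q(0)+h(Q(1)-Q(0))$, where now $h(d)=\Phi(s\mapsto ds)$ is nondecreasing and Lipschitz. Choose $d>0$ at which $h$ is differentiable, and let $\beta(s)=ds$.

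If $h'(d)>0$, take $\alpha(s)=s$. The support is $[0,d+t\max w]$, so $\Phi(Q_w)=h(d)+th'(d)\max w+o(t)$.

If $h'(d)=0$, take $\alpha(s)=1-s$. For $t<d$ the support is $[t\min w,d]$, so $\Phi(Q_w)=h(d)+t\min w+o(t)$. ∎

The other case uses Austin's continuous analogue of Friedgut's junta theorem [5].

**Austin's theorem** ([2, Theorem 1.1]). *Let $X=(X_1,\dots,X_N)$ have independent coordinates with a common law $\rho$ whose support is a compact interval $I$. For every $\delta>0$ there is $n(\delta)$, depending on $\rho$ but not on $N$, with the following property. If $\varphi:I^N\to\mathbf R$ is 1-Lipschitz for the maximum norm, then $\mathbf E\,|\varphi(X)-\mathbf E[\varphi(X)\mid X_J]|\le\delta$ for some $J\subseteq[N]$ with $|J|\le n(\delta)$.*

Conditional expectation is a contraction in $L^1$, so enlarging $J$ at most doubles the error.

**Lemma 7** *If (7) fails, then $P$ contains $w_{\min S}$.*

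**Proof:** Let (7) fail for $Q$. Put $X_j=Q(U_j)$, with law $\rho$ and support $I=[a,b]$. There is $c>0$ such that $\varphi=\varphi_N$ satisfies $\mathbf E|\varphi(X)-\mathbf E\varphi(X)|\ge c$ for infinitely many $N\in\mathcal N$. We use only these $N$. Let $X^{A\to s}$ be $X$ with the coordinates in $A$ set to $s$, and put

$$\Gamma_A(X)=\varphi(X^{A\to b})-\varphi(X^{A\to a}).$$

By monotonicity, $\Gamma_A(X)$ bounds the effect of any change of these coordinates within $I$.

*Step 1: an influential position.* Take $J_0$ from Austin's theorem with error $c/4$. Let $X'$ be an independent copy of $X$, and let $X''$ agree with $X'$ on $J_0$ and with $X$ elsewhere. Then $\mathbf E|\varphi(X)-\varphi(X')|\ge c$ and $\mathbf E|\varphi(X')-\varphi(X'')|\le c/2$. Passing from $X$ to $X''$ one coordinate at a time, we find a position $\ell$ with

$$\mathbf E\,\Gamma_{\{\ell\}}\ge c_1:=c/(2n(c/4)).$$

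Fix $k\le m$ and $\eta>0$. Let $\pi(\eta)=\inf_{s\in I}\rho([s-\eta,s+\eta])$, which is positive. Every 2-Lipschitz function $h$ on $I$ satisfies

$$\sup|h|\le2\eta+\pi(\eta)^{-1}\int|h|\,d\rho. \tag{8}$$

Put $\delta=\eta\pi(\eta)$ and $n=n(\delta/2)+1$. Choose $J\ni\ell$ with $|J|\le n$ and $\mathbf E\,|\varphi(X)-\mathbf E[\varphi(X)\mid X_J]|\le\delta$.

*Step 2: the blocks.* Let $N=kr$ be large, and write $r=r_1+r_2$. Divide $[mr]$ into a first segment of $m$ runs of length $r_1$ and a second segment of $m$ runs of length $r_2$. Let $B_i$ consist of the $i$-th run of each segment. Call the rank of an element within its block its *slot*.

The argument list of $V_S$ consists of $k$ runs of length $r_1$ followed by $k$ runs of length $r_2$. So each position in $[N]$ has a slot that does not depend on $S$. Call $r_1$ *suitable* if position $\ell$ lies in the first run of a segment, and therefore comes from $B_{\min S}$.

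If $\ell\le r/2$, every $r_1\in[r/2,3r/4]$ is suitable. If $r/2<\ell\le(N+1)/2$, every $r_1$ with $\ell-r/4\le kr_1<\ell$ is suitable. If $\ell>(N+1)/2$, use the mirror image of the whole layout, keeping the block labels. In all cases the number of suitable values tends to infinity with $N$.

Let $A(r_1)$ be the set of positions $j'$ that share a slot with some $j\in J$, $j\ne j'$. It has at most $kn$ elements. For such a pair, $|j'-j|$ equals $ir_1$ or $ir_2$ with $1\le i<k$. So a given position lies in $A(r_1)$ for at most $2kn$ values of $r_1$. For any prescribed $H$ and large $N$, we can therefore choose greedily $H$ suitable values whose sets $A_1,\dots,A_H$ are disjoint from each other and from $J$.

*Step 3: one of these sets has little influence.* Let $E_i$ be the event that $X_j\ge b-\delta/4$ for all $j\in A_i$. These events are independent and have probability at least $\pi_0=\pi(\delta/4)^{kn}$. Hence the variables $1_{E_i}/\Pr(E_i)-1$ are orthogonal, with variance at most $1/\pi_0$. The Cauchy–Schwarz inequality gives

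$$\frac1H\sum_i\mathbf E\varphi(X^{A_i\to b})\le\frac\delta4+\frac1H\sum_i\mathbf E[\varphi(X)\mid E_i]\le\frac\delta4+\mathbf E\varphi(X)+\frac{b-a}{\sqrt{H\pi_0}}.$$

The symmetric lower bound holds with $a$ in place of $b$. Choose $H$, independently of $N$, so that the last term is at most $\delta/4$. Then some $A=A_i$ has $\mathbf E\,\Gamma_A\le\delta$. Fix the corresponding blocks.

*Step 4: the weights.* Put $y=X_{J\setminus\{\ell\}}$ and $\gamma_y(s)=\mathbf E[\varphi(X^{\ell\to s})\mid y]$, and let

$$\Delta=\sup_{s\in I}|\varphi(X^{\ell\to s})-\gamma_y(s)|+\sup_{s\in I}\Gamma_A(X^{\ell\to s}).$$

Applying (8) to each term gives $\mathbf E\Delta\le6\eta$. The variable $\gamma_y(b)-\gamma_y(a)$ is at most $b-a$ and has mean at least $c_1$. So it is at least $c_1/2$ with probability at least $c_2=c_1/(2(b-a))$. Fix a value of $y$ with

$$\gamma_y(b)-\gamma_y(a)\ge c_1/2,\qquad\mathbf E[\Delta\mid y]\le6\eta/c_2.$$

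The positions in $J$ have distinct slots, since $A\cap J=\emptyset$. In every block, set $(\alpha_e,\beta_e)=(1,0)$ in the slot of $\ell$, and $(\alpha_e,\beta_e)=(0,y_j)$ in the slot of $j\in J\setminus\{\ell\}$. For all other $e$, set $\alpha_e=0$ and draw $\beta_e$ independently from $\rho$.

For $x\in I^m$, the argument list of $V_S(x)$ has $x_{\min S}$ at position $\ell$ and $y$ on $J\setminus\{\ell\}$. It has values from $I$ on $A$ and independent samples from $\rho$ elsewhere. Hence

$$\mathbf E\sup_{x\in I^m}|V_S(x)-\gamma_y(x_{\min S})|\le6\eta/c_2.$$

So some pattern has error at most $6\binom mk\eta/c_2$ for all $S$ simultaneously.

*Step 5: the limit.* Keep $k$ fixed, and let $m\to\infty$ and $\binom mk\eta\to0$. The functions $\gamma_y:I\to I$ are 1-Lipschitz, so a subsequence converges uniformly to a Lipschitz function $\gamma$ with $\gamma(b)-\gamma(a)\ge c_1/2$. Deleting blocks, we obtain for each $m$ patterns that approximate $\gamma(x_{\min S})$ on $I^m$ arbitrarily well.

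Choose $s_0\in(a,b)$ with $\kappa=\gamma'(s_0)>0$. Substitute $x=s_0\mathbf 1+tw$ and absorb $s_0$ into the numbers $\beta_e$. Choosing first $t$ and then the pattern gives (6), so Lemma 4 applies. ∎

**Proof of Theorem 1:** Lemmas 6 and 7 prove the first claim, and the four objectives clearly satisfy the hypotheses. For the last claim take $k=2$ and $m=3$, and consider the functions $h_S=Af'_S+C$ in (2).

- For the sum, each $h_S$ is affine, and the coefficient of $w_i$ is the same for all $S\ni i$.
- For $w_{\min S}$, each $h_S$ depends on only one weight.
- For the maximum, each $h_S$ preserves coordinatewise maxima, and $h_{\{2,3\}}\le\max(h_{\{1,2\}},h_{\{1,3\}})$.
- For the minimum, the dual statements hold.

Each of these properties passes to uniform limits, and each fails for the other three objectives. ∎

## 3 Proof of Theorem 2

Assume the hypotheses of Theorem 2. We again use logarithmic weights. A **list** is a nonempty finite multiset of reals. We write $|x|$ for its size, $x\uplus y$ for the union of two lists, and $0_n$ for the list of $n$ zeros. The product $xy$ is the list of all sums $x_i+y_j$, and $x^N$ is the corresponding power. Put

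$$L_x(p)=\log M_p(\exp x).$$

Then $L_x$ is continuous on $[-\infty,\infty]$, and $L_{xy}=L_x+L_y$.

Let $\lambda(x)=\log f(\exp x)$. By homogeneity, the functions $f^u$ become

$$\varphi^u(x)=\lambda(xu)-\lambda(0_{|x|}u),$$

where $u$ now ranges over all lists. Let $\Omega$ be the closure of the set of these functions in $\prod_N\mathcal A_N$. It is compact and metrizable, and its points are the proportional limits. The continuous maps

$$(T_v\varphi)(x)=\varphi(xv)-\varphi(0_{|x|}v)$$

satisfy $T_v\varphi^u=\varphi^{uv}$. They therefore preserve $\Omega$, and $T_uT_v=T_{uv}$ on $\Omega$.

Property **(B)** gives $|\lambda(0_nx)-\lambda(x)|\le(n-1)\log K$ by induction on $n$. Consequently every $\varphi^u$, and hence every $\varphi\in\Omega$, satisfies

$$|\varphi(0_nx)-\varphi(x)|\le2n\log K \tag{9}$$

and, for $|x|=|y|$,

$$\min(\varphi(x),\varphi(y))-2\log K\le\varphi(x\uplus y)\le\max(\varphi(x),\varphi(y))+2\log K. \tag{10}$$

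By the Markov–Kakutani theorem, some probability measure on $\Omega$ is invariant under all $T_u$. By the Krein–Milman theorem, we can choose such a measure $\nu$ that is extreme among the invariant ones. From now on $\varphi$ is random with law $\nu$. For $|x|=|y|$, invariance shows that

$$\varphi(yu)-\varphi(xu)\ \text{ has the same law as }\ \varphi(y)-\varphi(x). \tag{11}$$

The proof has three parts. We construct a measure $\mu$ on the exponents that controls $\varphi$. We then prove a law of large numbers that removes the constant $K$ from (10). Finally, the resulting exact inequality forces $\mu$ onto at most two points.

**Lemma 8** *The additive group $G=\{L_y-L_x:|x|=|y|\}$ contains the constants and is dense in $C[-\infty,\infty]$.*

**Proof:** Lists of size one give the constants. Let $x(a)$ consist of $i$ copies of $a>0$ and $j$ zeros, where $i,j\ge1$. With $\sigma(s)=1/(1+e^{-s})$ we have

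$$\frac{\partial}{\partial a}L_{x(a)}(p)=\sigma(ap+\log(i/j)),$$

which is jointly continuous on $\mathbf R_+\times[-\infty,\infty]$. For every real $t$, the functions $n(L_{x(a+t/n)}-L_{x(a)})\in G$ thus converge uniformly to $t\sigma(ap+\log(i/j))$. So the closure of $G$ contains the closed linear span of the constants and the functions $p\mapsto\sigma(a(p-s))$, for $a>0$ and $s\in\mathbf R$.

Let $h$ have a continuous, compactly supported derivative. The function $h(-\infty)+\int h'(s)\sigma(a(p-s))\,ds$ lies in this span and differs from $h$ by at most $2\max|h'|/a$. Such functions $h$ are dense in $C[-\infty,\infty]$. ∎

For lists of equal size, write $x\preceq y$ if the entries can be matched so that each entry of $x$ is at most its partner in $y$. This is stochastic domination of the empirical distributions. Aubrun and Nechita [1, Proposition 2.5] proved the following: *if $|x|=|y|$ and $L_x<L_y$ everywhere on $[-\infty,\infty]$, then $x^n\preceq y^n$ for all large $n$.*

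As in [1, Lemma 3.9], the list $u=\biguplus_{i=0}^{n-1}x^iy^{n-1-i}$ then satisfies $xu\preceq yu$. Indeed, $xu$ and $yu$ differ only in the parts $x^n$ and $y^n$.

The identity in the next lemma is a version for lists of the representation theorem of [9], and we prove it by the same route. The inequality is what lets us pass from the average to individual members of $\Omega$.

**Lemma 9** *There is a probability measure $\mu$ on $[-\infty,\infty]$ such that, whenever $|x|=|y|$,*

$$\mathbf E\varphi(y)=\int L_y\,d\mu,\qquad\mathbf E\big(\varphi(y)-\varphi(x)\big)_+\le\int(L_y-L_x)_+\,d\mu. \tag{12}$$

**Proof:** Suppose $|x|=|y|$ and $L_x\le L_y$. Apply the result just quoted to $x$ and to $y$ shifted up by $\varepsilon$. It gives a list $u$ with $\varphi(yu)-\varphi(xu)\ge-\varepsilon$ on all of $\Omega$. By (11), and since $\varepsilon$ is arbitrary, $\varphi(x)\le\varphi(y)$ almost surely.

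Suppose next that $L_y-L_x\le L_{y'}-L_{x'}$, where $|x|=|y|$ and $|x'|=|y'|$. Then $L_{yx'}\le L_{xy'}$, so almost surely

$$\varphi(yx')-\varphi(xx')\le\varphi(xy')-\varphi(xx').$$

By (11), $\varphi(y)-\varphi(x)$ is stochastically dominated by $\varphi(y')-\varphi(x')$.

It follows that $\Lambda(L_y-L_x)=\mathbf E(\varphi(y)-\varphi(x))$ defines a monotone function on $G$. It is additive by (11), and it fixes the constants. It is therefore 1-Lipschitz, and by Lemma 8 it extends to a positive linear functional on $C[-\infty,\infty]$. Let $\mu$ be the representing measure. Taking $x=0_{|y|}$ gives the identity in (12).

For the inequality, use Lemma 8 to choose $x'$ and $y'$ of equal size with

$$(L_y-L_x)_+\le L_{y'}-L_{x'}\le(L_y-L_x)_++\varepsilon.$$

The variable $\varphi(y')-\varphi(x')$ is almost surely nonnegative and stochastically dominates $\varphi(y)-\varphi(x)$. Its mean is at most $\int(L_y-L_x)_+\,d\mu+\varepsilon$. ∎

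**Lemma 10** *Let $y_N$ be lists such that $L_{y_N}/N\to h$ in $L^1(\mu)$. Then $\varphi(y_N)/N\to\int h\,d\mu$ in $L^1(\nu)$.*

**Proof:** First let $y_N=x^N$. The operators $W_u\zeta=\zeta\circ T_u$ are commuting isometries of $L^2(\nu)$. Put $\xi(\varphi)=\varphi(x)$, $\xi_N(\varphi)=\varphi(x^N)/N$ and $o=0_{|x|}$. Telescoping gives

$$\xi_N=\frac1N\sum_{i=0}^{N-1}W_x^iW_o^{N-1-i}\xi.$$

The closed convex hull of $\{W_u\xi\}$ has a unique element $\zeta$ of least norm. This element is bounded, has mean $\mathbf E\xi$, and is fixed by every $W_u$. For small $t>0$ the probability measures $(1\pm t(\zeta-\mathbf E\xi))\nu$ are invariant. Since $\nu$ is extreme, $\zeta$ is the constant $\mathbf E\xi$.

So, given $\varepsilon>0$, some finite convex combination $W$ of the operators $W_u$ satisfies $\|W\xi-\mathbf E\xi\|_2\le\varepsilon$. By commutativity, $\|W\xi_N-\mathbf E\xi\|_2\le\varepsilon$ for every $N$. On the other hand, (9) and the Lipschitz property give

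$$|(T_u\varphi)(z)-\varphi(z)|\le2\max_j|u_j|+2|u|\log K$$

for every list $z$. Thus $W\xi_N-\xi_N\to0$ uniformly. It follows that $\xi_N\to\mathbf E\xi=\int L_x\,d\mu$ in $L^2(\nu)$.

In the general case, choose lists $x,z$ of equal size with $\|h-(L_z-L_x)\|_{L^1(\mu)}\le\varepsilon$, and let $o_N=0_{|y_N|}$. By (11), $\varphi(y_N)$ has the law of $\varphi(y_Nx^N)-\varphi(o_Nx^N)$. By (12), applied in both directions,

$$\mathbf E|\varphi(y_Nx^N)-\varphi(o_Nz^N)|\le\int|L_{y_N}+NL_x-NL_z|\,d\mu\le2\varepsilon N$$

for large $N$. Again by (11), $\varphi(o_Nz^N)$ and $\varphi(o_Nx^N)$ have the laws of $\varphi(z^N)$ and $\varphi(x^N)$, respectively. The first case now gives

$$\limsup_N\ \mathbf E\Big|\varphi(y_N)/N-\int h\,d\mu\Big|\le3\varepsilon.\qquad∎$$

**Proof of Theorem 2:** For $h_0,h_1\in C[-\infty,\infty]$, let $h_0\diamond h_1$ be their maximum at positive exponents, their average at 0, and their minimum at negative exponents. If $|x|=|y|$, then $L_{x^N\uplus y^N}/N$ converges to $L_x\diamond L_y$ pointwise and boundedly. Apply (10) to $x^N$ and $y^N$, divide by $N$, and use Lemma 10. For $h_0=L_x$ and $h_1=L_y$ this gives

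$$\min_j\int h_j\,d\mu\le\int h_0\diamond h_1\,d\mu\le\max_j\int h_j\,d\mu. \tag{13}$$

Adding one continuous function to both $h_0$ and $h_1$ shifts all three terms equally. Adding $L_{xx'}$ turns the pair $L_y-L_x$, $L_{y'}-L_{x'}$ into the pair $L_{yx'}$, $L_{xy'}$. So (13) holds on $G$, and by Lemma 8 it holds for all continuous functions.

Suppose that the restriction of $\mu$ to $[0,\infty]$ has two points $p_0<p_1$ in its support. Choose nonnegative continuous $h_0,h_1$ with disjoint supports such that $h_j(p_j)>0$, $\int h_j\,d\mu=1$, and $h_1$ vanishes on $[-\infty,0]$. Then

$$\int h_0\diamond h_1\,d\mu\ge1+\frac12\int_{[0,\infty]}h_0\,d\mu>1,$$

contrary to (13). The same argument with nonpositive functions applies to $[-\infty,0]$. Each of the two restrictions is therefore carried by at most one point. So $\mu$ is carried by $\{p,q\}$ for some $q\le0\le p$, and either $\mu$ is a point mass or $q<0<p$.

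Let $\psi$ be any point in the support of $\nu$. Suppose that $|x|=|y|$ and that $L_y\le L_x$ at $p$ and at $q$. By (12), the continuous function $\varphi\mapsto(\varphi(y)-\varphi(x))_+$ has integral zero. It thus vanishes at $\psi$, that is, $\psi(y)\le\psi(x)$. This proves (4) for $g(w)=\exp\psi(\log w)$. If $\mu$ is the point mass at $s$, comparison with constant lists shows that $g=M_s$.

*Part (a).* Let $x=\{0,-t\}$ with $t>0$. For every $u$, the list $xu$ contains $u$. So the additional hypothesis and **(B)** give $\varphi^u(x)\ge-2\log K$. Hence

$$-2\log K\le\int L_x\,d\mu\le-\frac t2\,\mu([-\infty,0]).$$

Letting $t\to\infty$ shows that $\mu$ is a point mass at some $p>0$.

*Part (b).* Every power mean is among the functions listed in (b), so assume $q<0<p$. If both exponents are infinite, (4) is the claim.

Since $K=1$, we have $\varphi^u(x)=\lambda(xu)-\lambda(u)$. So $\psi(x\uplus y)$ lies between $\psi(x)$ and $\psi(y)$ for lists of any sizes, and $\psi(0_nx)=\psi(x)$. Comparing $0_{|y|}x$ with $0_{|x|}y$ shows that the function in (4) does not depend on $k$. Therefore

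$$\psi(x)=L_x(q)+h(d_x),\qquad d_x=L_x(p)-L_x(q),$$

for some function $h$ with $h(0)=0$. Lists of size two realize every value $d_x\ge0$. By the monotonicity in (4), both $h(d)$ and $d-h(d)$ are nondecreasing. In particular, $h$ is continuous. The map $T_u$ replaces $h$ by $h(\cdot+d_u)-h(d_u)$.

Suppose that $p=\infty$ and $q$ is finite. Given $d\ge0$, choose $x$ with $d_x=d$ and $\psi(x)=0$, so that $\max x=d-h(d)\ge0$. We have $\psi(x\uplus0_n)=0$ for all $n$, and letting $n\to\infty$ gives $h(d-h(d))=0$. If $d-h(d)$ is unbounded, then $h=0$ and $g=M_q$. Otherwise $d-h(d)$ converges, and $T_u\psi$ tends to the maximum as $d_u\to\infty$. The case of finite $p$ and $q=-\infty$ is symmetric.

Suppose finally that both exponents are finite. We use a separation argument familiar from the theory of betweenness [4]. The function $g$ is a continuous function of $(Y,Z)=(M_p^p,M_q^q)$ on the convex set $\{Y>0,\ Z\ge Y^{q/p}\}$. The union of two lists of equal size corresponds to the midpoint. So the sets $\{g\le c\}$ and $\{g\ge c\}$ are closed and midpoint convex, hence convex.

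It follows that $\{g<1\}$ and $\{g>1\}$ are convex, and a line $\alpha Y-\beta Z+\gamma=0$ separates them. By homogeneity, every point with $g=1$ is a limit of points from both sets and so lies on this line. Hence, for all $w$,

$$\alpha Y(w)g(w)^{-p}-\beta Z(w)g(w)^{-q}+\gamma=0. \tag{14}$$

If $\alpha\beta=0$, then $g$ is a power mean. Otherwise choose a sequence of positive vectors $v$ with $g(v)=1$ and $M_p(v)/M_q(v)\to\infty$. By (14), both $Y(v)$ and $Z(v)$ tend to infinity, and $\alpha Y(v)/(\beta Z(v))\to1$.

Apply (14) to $w\otimes v$ and divide by $\beta Z(v)$. The numbers $g(w\otimes v)$ lie in $[\min w,\max w]$, and each of their limit points $s$ satisfies $Y(w)s^{-p}=Z(w)s^{-q}$. So they converge to (5). The function $w\mapsto g(w\otimes v)$ corresponds to $T_{\log v}\psi\in\Omega$, and $\Omega$ is closed. Thus (5) is a proportional limit. ∎

## 4 Discussion

The infinite ground set in Theorem 1 is only a convenience.

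**Corollary 11** *For all $k\le m$ and $\varepsilon>0$ there is $n$ such that every objective on the subsets of $[n]$ with properties* **(L)**, **(N)**, **(ILS)**, **(M)** *and* **(E)** *has a refinement satisfying (2) for one of the objectives (3).*

**Proof:** Otherwise take a counterexample for every $n$. The homogeneity argument of Proposition 3 applies to all $S\ne[n]$. So along a subsequence $\varphi_S$ converges for every finite $S\subset\mathbf N$. The limits define an objective on $\mathbf N$ that satisfies the hypotheses of Theorem 1. Take its refinement with error $\varepsilon/2$ as constructed in Lemma 4. This involves finitely many sets, all of one size, and a compact set of positive weights. By **(E)**, it also works with error $\varepsilon$ for the counterexamples far enough along the subsequence. ∎

If every $f_S$ is differentiable at $\mathbf 1$, Taylor's formula already gives Pekeč's linear form near $\mathbf 1$. The substance of Theorem 1 lies in objectives that are not differentiable there, such as medians and nested maxima and minima. Differentiability almost everywhere does not suffice. At a typical point the feasible solutions have different values, and these differences swamp the linear terms.

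Three examples show the limits of Theorem 2. For the first two, consider $f=\prod_{j=1}^sM_{p_j}^{1/s}$ with distinct exponents $p_j$. It equals each of its proportional limits. Given any $s-1$ exponents, Lemma 8 provides two vectors of equal length such that the second has smaller power means at these exponents but a larger value of $f$. So $f$ has no representation like (4) with fewer than $s$ power means.

- The objective $(M_1M_{-1})^{1/2}=(\sum w_i/\sum w_i^{-1})^{1/2}$ satisfies all the hypotheses, with $K=1$. Hence two exponents are needed.
- The objective $(M_1M_2M_3)^{1/3}$ satisfies all the hypotheses other than **(B)**, and (4) fails for it. Hence **(B)** cannot be dropped.
- The objective $(M_1M_{-1})^{1/2}\exp\big(\frac14\sin\log(M_1/M_{-1})\big)$ is monotone. It has property **(B)** because it is within a constant factor of the first example. Its proportional limits are obtained by replacing $\sin d$ with $\sin(d+\theta)-\sin\theta$ for some $\theta$, and none of them is multiplicative. Hence $F_k$ cannot in general be taken to be a product of powers.

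Two questions remain open. Our compactness arguments give no explicit bound on the number of parts needed for a given accuracy. We also do not know which limits must be added to Theorem 2 if anonymity is weakened to **(E)**. At least $w_{\min S}$ must be added, since it has property **(B)** with $K=1$.
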